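# Performative Stability When Few Data Coordinates React

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deployed model can change the data it is meant to predict. Stochastic gradient methods find a stable model when the strength $\rho$ of this feedback is below $1$. Slightly above $1$, the task can require a number of deployments exponential in the model dimension. The known hard instances, however, have as many reacting data coordinates as model parameters.

We ask what happens when only a few coordinates react, such as a single outcome. We show that the model dimension then drops out at every feedback strength. For a smooth, strongly convex loss whose gradients have second moment $\sigma^2$, a $\delta$-stable model can be found with $(\sigma/\delta)^{O(\rho^2\log(1/\delta))}$ deployments and samples. For $\rho$ above an absolute constant, this exponent is optimal up to a constant factor, even for one-dimensional data. For a scalar outcome and $\rho<\sqrt2$, the same algorithm runs in polynomial time.

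## 1 Introduction

A travel time forecast changes how many drivers take a road, and hence how long the trip takes. It does not change the weather. A credit score may lead applicants to close a credit line, but it cannot change their age. In many applications of performative prediction [1], a model with many parameters acts on the world through a few coordinates of each data point.

Mendler-Dünner, Perdomo, Zrnic and Hardt [2] analyzed two stochastic gradient methods for this setting, greedy deploy and lazy deploy. Both reach a performatively stable model when $\rho=\epsilon\beta/\gamma<1$. Here $\epsilon$ is the sensitivity of the data distribution, and $\beta$ and $\gamma$ are the smoothness and strong convexity of the loss. They also showed that gradient descent can fail once $\rho\ge1$. Anagnostides et al. [3] later proved that, just above this threshold, every algorithm can need exponentially many queries in the model dimension $d$.

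The hard instances of [3] have $d$ reacting data coordinates. In contrast, the running example of [2] has one, its Gaussian experiment has one, and its credit experiment has three. This raises a question: is strong performativity hard because the model is large, or because many coordinates of the data react to it?

### 1.1 Our contributions

We show that the exponential cost is due to the number $m$ of reacting coordinates. Call a model $\delta$-stable if retraining on the distribution it induces moves it by at most $\delta$. For the informal statements, take $\gamma$ and the diameter of the parameter space to be constants, and take $\delta\le\rho^{-12}$.

Our algorithm, *replay deploy*, runs the inner loop of lazy deploy on small mixtures of previously induced distributions. It makes no parametric assumption on how the data respond.

**Theorem 1.1 (Any sensitivity, informal).** *For fixed $m$ and every $\rho\ge1$, replay deploy finds a $\delta$-stable model using $(\sigma/\delta)^{O(\rho^2\log(1/\delta))}$ deployments and samples, regardless of $d$.*

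The quasi-polynomial form of this bound is unavoidable.

**Theorem 1.2 (Lower bound, informal).** *For $\rho$ above an absolute constant, every randomized algorithm needs $(\sigma/\delta)^{\Omega(\rho^2\log(1/\delta))}$ deployments. This holds even if the data are real numbers and each deployment reveals the entire induced distribution.*

For a scalar outcome, the polynomial regime extends a constant factor past the classical threshold.

**Theorem 1.3 (Scalar outcomes, informal).** *For $m=1$ and fixed $\rho<\sqrt2$, replay deploy uses $\mathrm{poly}(1/\delta)$ deployments, $\mathrm{poly}(\sigma/\delta)$ samples and $\mathrm{poly}(d,\sigma/\delta)$ time.*

Gradient descent cannot achieve this. For scalar outcomes, we show that the threshold at which its flow can begin to cycle is $\rho=4/\pi$.

### 1.2 Related work

Convergence for $\rho<1$ was established in [1, 2, 4]. Farina and Perdomo [5, 6] find stable *mixtures* of models without any sensitivity assumption, and a single stable model when $\rho\le1$. A fixed-point method of Diakonikolas [7] reaches $\rho=1+O(\delta)$, which is also the scale at which the PPAD-hardness and query lower bounds of [3] begin. Hardt [8] handles strong feedback when the retraining map is affine. We seek a single model for a general nonlinear response. To our knowledge, no dimension-free guarantee for this task was known under Wasserstein sensitivity at any fixed $\rho>1$, even for scalar data.

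Kim and Perdomo [9] study the case in which only outcomes react, with performative optimality as the goal. Khorsandi et al. [10] proposed retraining on combinations of earlier datasets, and used it to enlarge the convergence regime by a constant factor under $\chi^2$-sensitivity.

Several of our tools are classical. The search rule follows the idea of homotopy methods for fixed points [11]. We sparsify mixtures by Maurey's sampling argument, as Barman [12] does for equilibria. Lemma 3.4 is a quantitative condensing property in the spirit of Darbo [13]. The convergence half of Proposition 2.4 rests on the area-contraction theorem of Smith and of Li and Muldowney [14], recently applied to games in [15]. Our lower bound hides a long path in a Lipschitz map, following Hirsch, Papadimitriou and Vavasis [16] and Babichenko [17]. The main new steps are the two covering lemmas and the realization of such a path by scalar data.

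## 2 Preliminaries

### 2.1 The framework

Models are parameterized by a compact convex set $\Theta\subset\mathbb R^d$ of diameter at most $R$. Norms are Euclidean unless marked otherwise, and $B(c,r)$ is a closed ball. Deploying $\theta$ produces i.i.d. samples from $\mathcal D(\theta)$.

We write a data point as $z=(x,y)$, where $y\in\mathbb R^m$ reacts to the model and $x$, of any finite dimension, does not. For distributions $\nu,\nu'$ with the same $x$-marginal, let $W(\nu,\nu')$ be the minimum of $\mathbb E\|y-y'\|$ over couplings with $x=x'$. This distance is jointly convex.

**Definition 2.1.** The map $\mathcal D(\cdot)$ is *$(\epsilon,m)$-sensitive* if its $x$-marginal is constant and, for all $\theta,\theta'\in\Theta$,
$$W(\mathcal D(\theta),\mathcal D(\theta'))\le\epsilon\|\theta-\theta'\|.$$

When $x$ is absent, this is exactly the $\epsilon$-sensitivity of [1, 2] for data in $\mathbb R^m$. We make the following assumptions on the loss, with gradients taken in $\theta$.

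- **(A1)** For each $\theta$ and $x$, the gradient $\nabla\ell((x,y);\theta)$ is $\beta$-Lipschitz in $y\in\mathbb R^m$.
- **(A2)** The loss $\ell(z;\theta)$ is $\gamma$-strongly convex in $\theta$.
- **(A3)** For all $\theta,\theta'\in\Theta$, we have $\mathbb E_{z\sim\mathcal D(\theta)}\|\nabla\ell(z;\theta')\|^2\le\sigma^2$.

The assumptions of [2] on the loss suffice for our results. Their second moment bound gives (A3) on a bounded domain. A gradient that is Lipschitz in $z$ on the supports can be extended by Kirszbraun's theorem, and our proofs use this extension for one $\theta$ at a time.

For a finite mixture $\nu$ of induced distributions, let
$$L_\nu(\theta)=\mathbb E_\nu\,\ell(z;\theta),\qquad G(\nu)=\arg\min_{\theta\in\Theta} L_\nu(\theta).$$
As usual, expected losses are finite and may be differentiated under the expectation. We abbreviate $G(\theta)=G(\mathcal D(\theta))$.

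**Definition 2.2.** A model $\theta$ is *$\delta$-stable* if $\|\theta-G(\theta)\|\le\delta$. It is *stable* if $\theta=G(\theta)$.

A $\delta$-stable model has excess loss at most $\sigma\delta$ on its own distribution. Enlarging $\epsilon$ and $\sigma$ if necessary, we assume $\rho=\epsilon\beta/\gamma\ge1$ and $\sigma\ge\gamma R$. We take $\delta\le R/2$ throughout.

**Example 2.3 (Travel times).** Let $x$ describe the weather and the route, and let $f_\theta(x)=\langle\theta,x\rangle$ be the announced travel time. Suppose the realized time is $y=F(x,f_\theta(x),\omega)$, where $\omega$ is independent noise and the unknown function $F$ is $L$-Lipschitz in the announcement. Then $\mathcal D(\cdot)$ is $(L\,\mathbb E\|x\|,1)$-sensitive, although it can depend on all $d$ parameters.

### 2.2 Population-level results

The counterexample to gradient descent in [2] escapes to infinity. On a bounded domain, a scalar outcome allows gradient dynamics to converge beyond $\rho=1$, but not up to $\sqrt2$. Write $\Psi(\theta,\varphi)=\nabla L_{\mathcal D(\theta)}(\varphi)$.

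**Proposition 2.4.** *Assume (A1)–(A3) and $(\epsilon,1)$-sensitivity, with $d\ge2$.*

*(a) Suppose $\Theta$ has nonempty interior, $\Psi$ is $C^1$ near $\Theta\times\Theta$, and the flow $\dot\theta=-\Psi(\theta,\theta)$ stays in $\Theta$. If $\rho<4/\pi$, then every trajectory converges to the set of stable models.*

*(b) For every $\rho>4/\pi$ there is such an instance with a unique stable model, in which all other trajectories are periodic. No step of projected repeated gradient descent, or of repeated risk minimization, reduces the distance to the stable model.*

The proof is in Appendix B.

## 3 Stochastic optimization results

### 3.1 Replay deploy

Set $h=\delta/(12\rho)$ and $s=\lceil16\rho^2\rceil$, and choose a tolerance $\xi\le h/16$. For a tuple $I=(i_1,\dots,i_s)$ of indices of earlier models, let $\mathcal D_I=\frac1s\sum_{a=1}^s\mathcal D(\theta_{i_a})$.

> **Replay deploy.** Choose any $\theta_1\in\Theta$. For $k=1,2,\dots$:
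>
> 1. Deploy each of $\theta_1,\dots,\theta_k$ and collect fresh samples.
> 2. For each $I\in[k]^s$, use stochastic gradient descent (SGD) to compute $\varphi_I\in\Theta$ with $\|\varphi_I-G(\mathcal D_I)\|\le\xi$.
> 3. If $\|\theta_i-\varphi_{(i,\dots,i)}\|\le\delta-\xi$ for some $i$, return $\theta_i$.
> 4. Otherwise, choose $I\in[k]^s$ and $t\in[0,1]$ so that $\theta_{k+1}=(1-t)\theta_1+t\varphi_I$ satisfies
> $$\|\theta_{k+1}-\theta_i\|\ge h\ \text{ for all } i\le k,\qquad \|\theta_{k+1}-\theta_i\|\le6h\ \text{ for all } i\in I.$$

Appendix C.1 implements step 2. We call the models indexed by $I$ in step 4 the *parents* of $\theta_{k+1}$. Each new model is separated from all earlier ones and close to its parents. Brouwer's theorem shows that such a model exists until the algorithm succeeds.

**Lemma 3.1.** *If the estimates in step 2 are accurate and step 3 does not return, then step 4 has a solution.*

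To bound the number of rounds, we show that retraining maps a ball of models into a few much smaller balls.

**Lemma 3.2.** *Let $c\in\Theta$ and $0<a\le\min(r,R)$. Consider the points $G(\nu)$, where $\nu$ is a finite mixture of distributions $\mathcal D(\theta)$ with $\theta\in B(c,r)\cap\Theta$. They can be covered by $M$ balls of radius $a$ centered in $\Theta$, where*
$$\log M=O\!\left(\frac{\rho^2r^2}{a^2}\Big(\log\frac{2\sigma}{\gamma a}+m\log\frac{2\rho r}{a}\Big)\right).$$

Applying this lemma once at each scale gives our main upper bound.

**Theorem 3.3.** *Assume (A1)–(A3) and $(\epsilon,m)$-sensitivity. With probability at least $1-\zeta$, replay deploy with $\xi=h/16$ returns a $\delta$-stable model within*
$$K=\exp\!\left(C\rho^2\log\frac{\rho R}{\delta}\Big(\log\frac{\rho\sigma}{\gamma\delta}+m\log2\rho\Big)\right)$$
*rounds, where $C$ is an absolute constant. It uses at most $K^2$ deployments, $K^{O(1)}\log(2/\zeta)$ samples, and $K^{O(\rho^2)}\,\mathrm{poly}(d,\log(2/\zeta))$ time.*

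Time counts real arithmetic operations (including square roots), gradient evaluations and projections onto $\Theta$.

### 3.2 Scalar outcomes

Retraining can stretch a single distance by the factor $\rho$. When $m=1$, it cannot do so in many directions at once. After splitting its image into a bounded number of pieces, the effective factor is $\rho/\sqrt2$.

**Lemma 3.4.** *Let $m=1$ and $q>\rho/\sqrt2$. There is $N=N(\rho,q)$ such that, for any balls $B_1,\dots,B_s$ of radius $r$, the set*
$$\Big\{G\Big(\tfrac1s\textstyle\sum_{a}\mathcal D(\psi_a)\Big):\ \psi_a\in B_a\cap\Theta\Big\}$$
*can be covered by $N$ balls of radius $qr$.*

For $\rho<\sqrt2$ we can take $q<1$, and $N$ does not grow as the scale shrinks.

**Theorem 3.5.** *Assume (A1)–(A3) and $(\epsilon,1)$-sensitivity with $\rho<\sqrt2$. Run replay deploy with $\xi=(1-\rho/\sqrt2)h/16$. With probability at least $1-\zeta$, it returns a $\delta$-stable model after at most $(R/\delta)^{C_\rho}$ deployments, where $C_\rho$ depends only on $\rho$. For fixed $\rho$, the number of samples is polynomial in $\sigma/(\gamma\delta)$ and $\log(2/\zeta)$, and the time is polynomial in these quantities and $d$.*

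The results of Sections 3.1 and 3.2 are proved in Appendix C.

### 3.3 A matching lower bound

**Theorem 3.6.** *Let $\rho\ge125$, $\sigma\ge7$ and $\delta\le\rho^{-12}$. There are a domain $\Theta$ of diameter at most $4$ and dimension at most $\sigma^2/\delta$, a loss with $\beta=\gamma=1$, and a family of $\rho$-sensitive distribution maps on $\mathbb R$ satisfying (A3), with the following property.*

*Any randomized algorithm that finds a $\delta$-stable model with probability at least $1/2$ on every member of the family needs*
$$\exp\Big(\Omega\big(\rho^2\log(1/\delta)\log(\sigma/\delta)\big)\Big)$$
*deployments in the worst case. This holds even if deploying $\theta$ reveals $\mathcal D(\theta)$ exactly.*

The proof, in Appendix D, hides a path among the edges of a box with geometrically decreasing side lengths. Each scale stores about $\rho^2\log(\sigma/\delta)$ bits. Only $O(\rho^2)$ coordinates of the retraining map vary near a typical point, so the sensitivity does not grow with the number of scales.

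### 3.4 Discussion

Theorems 3.3 and 3.6 determine the cost of strong performativity up to a constant in the exponent.

**Corollary 3.7.** *Fix $m\ge1$, and let $\gamma=1$, $R=4$, $\rho\ge125$, $\sigma\ge7$ and $\delta\le\rho^{-12}$. The worst-case number of deployments needed to find a $\delta$-stable model, over all model dimensions, is*
$$(\sigma/\delta)^{\Theta(\rho^2\log(1/\delta))}.$$

The second moment bound plays an unusual role here. In Theorem 3.5, it affects the number of samples but not the number of deployments. For large $\rho$, it governs the number of deployments even without sampling noise, because it limits how much a rare part of the population can influence retraining.

We leave two questions open. For scalar outcomes, the transition from polynomial to superpolynomial complexity lies between $\rho=\sqrt2$ and $\rho=125$, and we do not locate it. We also do not show that the dependence on growing $m$ is optimal. Our constants, including $C_\rho$, are large, so the results concern what is possible in principle.

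## Appendix A. Technical lemmas

**Lemma A.1.** *Let $\nu,\nu'$ be finite mixtures of induced distributions.*

*(a) For every $\varphi\in\Theta$, we have $\|\nabla L_\nu(\varphi)-\nabla L_{\nu'}(\varphi)\|\le\beta W(\nu,\nu')$. At $\varphi=G(\nu')$, the left side is at least $\gamma\|G(\nu)-G(\nu')\|$.*

*(b) Let $i$ be a random index into finitely many such mixtures $\nu_i$. Put $\varphi_i=G(\nu_i)$ and $\bar\varphi=\mathbb E\varphi_i$. For every fixed vector $b$,*
$$\gamma\,\mathbb E\|\varphi_i-\bar\varphi\|^2\le\mathbb E\langle\nabla L_{\nu_i}(\bar\varphi)-b,\ \bar\varphi-\varphi_i\rangle.$$

*Proof.* The first bound follows from (A1) and an optimal coupling. Strong convexity and first-order optimality give, for all $\varphi\in\Theta$,
$$\langle\nabla L_\nu(\varphi),\varphi-G(\nu)\rangle\ge\gamma\|\varphi-G(\nu)\|^2.\tag{1}$$
At $\varphi=G(\nu')$ we also have $\langle\nabla L_{\nu'}(\varphi),\varphi-G(\nu)\rangle\le0$. Subtracting and applying Cauchy–Schwarz completes (a). For (b), average (1) at $\varphi=\bar\varphi$ and use $\mathbb E(\bar\varphi-\varphi_i)=0$. ∎

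For $m=1$ we use two standard facts about transport on the line. First,
$$W(\nu,\nu')=\mathbb E_x\int\big|\nu(y>t\mid x)-\nu'(y>t\mid x)\big|\,dt.\tag{2}$$
Second, evaluating conditional quantile functions at a common uniform variable couples any finite family of distributions optimally for all pairs at once.

## Appendix B. Population-level results: proofs

**Part (a).** We use the following form of the theorem in [14]. Suppose a $C^1$ vector field has a compact, convex, forward-invariant set on which the two largest eigenvalues of its symmetrized Jacobian have negative sum. Then every trajectory in that set converges to the set of equilibria.

Fix orthonormal vectors $e_1,e_2$. By (A2), $\sum_i\langle\partial_\varphi\Psi\,e_i,e_i\rangle\ge2\gamma$. We claim that
$$\Big|\sum_{i=1}^2\langle\partial_\theta\Psi\,e_i,e_i\rangle\Big|\le\frac\pi2\beta\epsilon.\tag{3}$$

Fix $\varphi$ and $\theta_0$, and let $S_\theta(x,t)=\mathcal D(\theta)(y>t\mid x)-\mathcal D(\theta_0)(y>t\mid x)$. By (2), the map $\theta\mapsto S_\theta$ is $\epsilon$-Lipschitz into $L^1$. Moreover,
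$$\Psi(\theta,\varphi)-\Psi(\theta_0,\varphi)=\int S_\theta\,\partial_y\nabla\ell,\qquad\|\partial_y\nabla\ell\|\le\beta.$$

Mollify in $\theta$ near an interior point, and let $f_1,f_2\in L^1$ be the derivatives of the mollified $S$ along $e_1,e_2$. For every angle $\alpha$ we have $\|f_1\cos\alpha+f_2\sin\alpha\|_{L^1}\le\epsilon$. Averaging over $\alpha$, as in the little Grothendieck inequality, gives
$$\int\sqrt{f_1^2+f_2^2}\le\frac\pi2\epsilon.$$
Pointwise Cauchy–Schwarz now yields (3) for the mollified $\Psi$. Since $\Psi$ is $C^1$, the bound passes to the limit and extends to the boundary.

The eigenvalue sum for the field $-\Psi(\theta,\theta)$ is therefore at most $-\gamma(2-\pi\rho/2)<0$. Its equilibria are stable models.

**Part (b).** Let $\Theta$ be the unit disc, let $x$ be uniform on the unit circle, and let $\ell((x,y);\theta)=\frac12\|\theta-yx\|^2$, so that $\beta=\gamma=1$. Let $U$ be the rotation by $\arccos(4/(\pi\rho))$, and set $y=\frac{\pi\rho}2\langle x,U\theta\rangle$. Since $\mathbb E|\langle x,v\rangle|=\frac2\pi\|v\|$, this map is $(\rho,1)$-sensitive.

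We have $\mathbb E[yx]=\frac{\pi\rho}4U\theta=\theta+c\,\theta^\perp$, where $c>0$ and $\theta^\perp$ is the quarter-turn of $\theta$. So $G(\theta)$ is the projection of $\theta+c\,\theta^\perp$ onto the disc, and its only fixed point is $0$. The flow is the rotation $\dot\theta=c\,\theta^\perp$. A gradient step of size $\eta$ projects $\theta+\eta c\,\theta^\perp$ onto the disc, which gives a point of norm at least $\|\theta\|$. Risk minimization is the case $\eta=1$. ∎

## Appendix C. Replay deploy: proofs

### C.1 Implementing a round

Let $n=\lceil144\sigma^2/(\gamma\xi)^2\rceil$ and $b_k=\lceil8\log(2k^{s+2}/\zeta)\rceil$. In round $k$, collect $b_k$ batches of $n$ samples from each model. For each tuple $I$ and each batch index, run projected SGD with step sizes $1/(\gamma j)$. Its $j$-th step picks a uniformly random entry of $I$ and uses the $j$-th sample in that model's batch. Conditional on earlier rounds, these samples are i.i.d. from $\mathcal D_I$.

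For a $\gamma$-strongly convex objective with gradient second moment at most $\sigma^2$, the output has mean squared distance at most $4\sigma^2/(\gamma^2n)$ from the minimizer [18, Lemma 1]. Each run is therefore within $\xi/3$ of $G(\mathcal D_I)$ with probability at least $3/4$. By Hoeffding's inequality, a strict majority of the runs are this close, except with probability $e^{-b_k/8}$.

Following the usual median trick, let $\varphi_I$ be an output within $2\xi/3$ of a strict majority of the outputs. On the event just described, such an output exists and is within $\xi$ of $G(\mathcal D_I)$. The total failure probability is at most $\sum_kk^se^{-b_k/8}\le\zeta$. We assume below that all estimates are accurate. In particular, any returned model is $\delta$-stable.

For each $I$, step 4 consists of $O(k+s)$ quadratic inequalities in $t$, which can be solved by sorting their roots. Thus $K$ rounds use at most $K^2$ deployments, $K^2b_Kn$ samples and $K^s\,\mathrm{poly}(K,d,n,b_K)$ time. It remains to bound the number of rounds.

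### C.2 Proof of Lemma 3.1

For $\psi\in\Theta$, define the weights
$$\lambda_i(\psi)=(4h-\|\psi-\theta_i\|)_+\quad(1\le i\le k),\qquad\lambda_0(\psi)=\Big(\min_{i\le k}\|\psi-\theta_i\|-3h\Big)_+.$$
Their sum is positive. Let $t(\psi)=\sum_{i\ge1}\lambda_i/\sum_{i\ge0}\lambda_i$. When $t(\psi)>0$, let $\nu_\psi$ be the mixture of the $\mathcal D(\theta_i)$ with weights proportional to $\lambda_i(\psi)$.

Consider the map $\psi\mapsto(1-t(\psi))\theta_1+t(\psi)G(\nu_\psi)$, with value $\theta_1$ when $t(\psi)=0$. By Lemma A.1(a) and boundedness of $\Theta$, it is a continuous self-map of $\Theta$. Let $\psi$ be a fixed point. Then $t(\psi)>0$, since otherwise $\psi=\theta_1$, where $\lambda_1>0$.

Suppose that $\|\psi-\theta_i\|\le3h$ for some $i$. Then $t(\psi)=1$, so $\psi=G(\nu_\psi)$. Also $W(\nu_\psi,\mathcal D(\theta_i))\le7\epsilon h$. Hence
$$\|\theta_i-\varphi_{(i,\dots,i)}\|\le3h+7\rho h+\xi\le\delta-\xi,$$
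and step 3 would have returned. So $\psi$ is farther than $3h$ from every $\theta_i$.

Draw the entries of $I$ independently from the weights of $\nu_\psi$. At $\varphi=G(\nu_\psi)$, each sampled gradient $\nabla L_{\mathcal D(\theta_i)}(\varphi)$ lies within $4\beta\epsilon h$ of $\nabla L_{\mathcal D(\psi)}(\varphi)$. Therefore
$$\mathbb E\|\nabla L_{\mathcal D_I}(\varphi)-\nabla L_{\nu_\psi}(\varphi)\|^2\le(4\beta\epsilon h)^2/s\le\gamma^2h^2.$$
By Lemma A.1(a), some such $I$ has $\|G(\mathcal D_I)-G(\nu_\psi)\|\le h$. With $t=t(\psi)$, the point $(1-t)\theta_1+t\varphi_I$ is within $2h$ of $\psi$, so it satisfies both conditions of step 4. ∎

### C.3 Proof of Lemma 3.2

Let $\varphi_i=G(\nu_i)$, for $i\le M$, be points of the set at pairwise distance greater than $a$. It suffices to bound $M$. We construct an auxiliary experiment in which a few observations identify $i$, although each observation carries little information.

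**Rounding the displacement.** Put $w=\epsilon r$. By convexity of $W$, there are couplings with $z\sim\mathcal D(c)$, $z+\Delta_i\sim\nu_i$ and $\mathbb E\|\Delta_i\|\le w$, where $\Delta_i\in\mathbb R^m$ shifts only $y$. Set
$$\kappa=\frac a{64\rho r},\qquad J=\Big\lceil2\log_2\frac{64\sigma}{\gamma a}\Big\rceil.$$
For $0\le j\le J$, choose a $\kappa2^{j-1}w$-net $S_j$ of $B(0,2^jw)\subset\mathbb R^m$ with at most $(5/\kappa)^m$ points.

If $\|\Delta_i\|\le2^Jw$, take the least $j\ge0$ with $\|\Delta_i\|\le2^jw$ and round $\Delta_i$ to a nearest point $\tilde\Delta_i\in S_j$. The error is at most $\kappa(\|\Delta_i\|+w)$. Otherwise set $\tilde\Delta_i=0$. This second case has probability at most $2^{-J}$.

It follows that $\mathbb E\|\tilde\Delta_i\|\le2w$. For any $\varphi\in\Theta$ and $g=\nabla\ell(\cdot\,;\varphi)$, apply (A1) in the first case, and (A3) with Cauchy–Schwarz in the second. This gives
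$$\|\mathbb Eg(z+\Delta_i)-\mathbb Eg(z+\tilde\Delta_i)\|\le2\kappa\beta w+2\sigma2^{-J/2}\le\gamma a/16.\tag{4}$$

**The experiment.** Let $S=\bigcup_jS_j\setminus\{0\}$. An observation is either a pair $(z,u)$ with $u\in S$, or a blank symbol $\bot$. Its law under index $i$ is
$$P_i(A\times\{u\})=\frac{\|u\|}{2w}\Pr(z\in A,\ \tilde\Delta_i=u),$$
with the remaining mass on $\bot$. Define a measure $\mu$ by $\mu(A\times\{u\})=\frac{\|u\|}{2w}\mathcal D(c)(A)$ and $\mu(\bot)=1$. Then $P_i\le\mu$ for every $i$, and $\mu$ has total mass at most
$$\Lambda=1+2^J(5/\kappa)^m.$$

**Each observation reduces the variance.** Take any prior on $i$. Let $\bar\varphi=\mathbb E\varphi_i$, $V=\mathbb E\|\varphi_i-\bar\varphi\|^2$ and $g=\nabla\ell(\cdot\,;\bar\varphi)$. Define
$$\hat g(z,u)=\frac{2w}{\|u\|}\big(g(z+u)-g(z)\big),\qquad\hat g(\bot)=0.$$
Then $\|\hat g\|\le2\gamma\rho r$. By (4), its mean under $P_i$ is within $\gamma a/16$ of $\nabla L_{\nu_i}(\bar\varphi)-\nabla L_{\mathcal D(c)}(\bar\varphi)$. Lemma A.1(b) gives
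$$\mathbb E\langle\hat g,\bar\varphi-\varphi_i\rangle\ge\gamma V-\frac{\gamma a}{16}\sqrt V\ge\frac\gamma2\Big(V-\frac{a^2}{256}\Big).$$
For $\alpha\in[0,1]$, the estimator $\bar\varphi-\alpha\hat g/\gamma$ of $\varphi_i$ therefore has mean squared error at most
$$(1-\alpha)V+\alpha a^2/256+4\alpha^2\rho^2r^2.$$
The posterior mean does at least as well.

Now start from the uniform prior. Let $V_n$ be the expected posterior variance after $n$ observations that are independent given $i$, and put $e_n=V_n-a^2/256$. Applying the last bound to each posterior and averaging gives
$$e_{n+1}\le(1-\alpha)e_n+4\alpha^2\rho^2r^2.$$
With $\alpha=2/(n+2)$, induction yields $e_n\le16\rho^2r^2/(n+2)$ for $n\ge1$. Thus $V_n\le a^2/8$ at $n=\lceil256\rho^2r^2/a^2\rceil$.

**Counting.** Let $E_i$ be the event that the posterior mean lies within $a/2$ of $\varphi_i$. These events are disjoint. By Markov's inequality,
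$$\frac12\le\frac1M\sum_iP_i^{\otimes n}(E_i)\le\frac1M\sum_i\mu^{\otimes n}(E_i)\le\frac{\Lambda^n}M.$$
Hence $M\le2\Lambda^n$, which is the stated bound. ∎

### C.4 Proof of Theorem 3.3

Let $Q$ be the set of models produced in any finite number of rounds. Regard $\theta_1$ as its own parent, with $t=0$.

Take $c\in\Theta$ and $h/2\le r\le R$. The parents of every $\theta\in Q\cap B(c,r)$ lie in $B(c,13r)$. Apply Lemma 3.2 to this larger ball with $a=r/8$, and join $\theta_1$ to each of the $M$ centers by a segment. Since $\xi\le r/8$, the model $\theta$ is within $r/4$ of a point on one of these segments. That point lies in $B(c,5r/4)$.

The part of a segment inside $B(c,5r/4)$ has an $r/4$-net of five points. So $Q\cap B(c,r)$ is covered by $5M$ balls of radius $r/2$ centered in $\Theta$. Uniformly over these $r$,
$$\log M=O\Big(\rho^2\Big(\log\frac{\rho\sigma}{\gamma\delta}+m\log2\rho\Big)\Big).$$

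Start from one ball of radius $R$. After at most $\log_2(4R/h)$ halvings, the radius is below $h/2$, and each ball contains at most one point of $Q$. Hence $|Q|\le(5M)^{\log_2(4R/h)}$. By Lemma 3.1, every round that does not return adds a point to $Q$. The resource bounds follow from Appendix C.1. ∎

### C.5 Proof of Lemma 3.4

Call the set $A$. By Lemma A.1(a), its diameter is at most $2\rho r$. Choose an integer $n\ge4$ with
$$\frac\rho{\sqrt2}\cdot\frac{1+\sqrt{3/n}}{1-3/n}<q.\tag{5}$$
We show that, for every center $o$ and radius $\tau\ge qr$, the set $A\cap B(o,\tau)$ is covered by $n$ balls of radius $\tau\sqrt{1-n^{-2}}$. Iterating this statement proves the lemma.

Translate so that $o=0$. Call a point $\varphi\in A\cap B(0,\tau)$ *outer* if $\|\varphi\|^2\ge(1-1/n)\tau^2$.

**Claim.** There are no $n$ outer points with all pairwise inner products at most $\tau^2/n$.

Suppose $\varphi_i=G(\nu_i)$, for $i\le n$, are such points. The average of any $b$ of them has squared norm at most $\tau^2(1/b+1/n)$. Let $\bar\varphi$ be the average of all $n$, and put $v_i=\varphi_i-\bar\varphi$. Then
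$$\sum_i\|v_i\|^2\ge n(1-3/n)\tau^2.\tag{6}$$

For a set $E$ of $b$ indices with $0<b<n$, the sum $\sum_{i\in E}v_i$ equals $b(n-b)/n$ times the difference between the averages of $\varphi_i$ over $E$ and over its complement. One of these two sets has at least $n/2$ elements. Therefore
$$\Big\|\sum_{i\in E}v_i\Big\|\le\frac{b(n-b)}n\,\tau',\qquad\tau'=\tau\big(1+\sqrt{3/n}\big).\tag{7}$$

Couple $(x,y_i)\sim\nu_i$ by conditional quantiles, and let $g(y)=\nabla\ell((x,y);\bar\varphi)$. Sort the $y_i$ as $y_{(1)}\le\dots\le y_{(n)}$ and sum by parts. Using $\sum_iv_i=0$, (7) and (A1), we get
$$\Big|\sum_i\langle g(y_i),v_i\rangle\Big|\le\frac{\beta\tau'}n\sum_{b=1}^{n-1}b(n-b)\big(y_{(b+1)}-y_{(b)}\big)=\frac{\beta\tau'}n\sum_{i<j}|y_i-y_j|.$$

Two i.i.d. points in a ball of radius $r$ have mean squared distance at most $2r^2$. Apply this in each ball $B_a$ to the uniform distribution on the $n$ models used there by $\nu_1,\dots,\nu_n$. Joint convexity of $W$ then gives
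$$\sum_{i<j}\mathbb E|y_i-y_j|=\sum_{i<j}W(\nu_i,\nu_j)\le\frac{n^2\epsilon r}{\sqrt2}.$$
Combining the last two displays with Lemma A.1(b) and (6), we obtain $\gamma(1-3/n)\tau^2\le\beta\tau'\epsilon r/\sqrt2$. By (5), this forces $\tau<qr$, which proves the claim.

Take a maximal family of outer points with pairwise inner products at most $\tau^2/n$. It has fewer than $n$ members. Every outer point $\varphi$ satisfies $\langle\varphi,\varphi_i\rangle>\tau^2/n$ for some member $\varphi_i$, and then
$$\|\varphi-\varphi_i/n\|^2\le\tau^2(1-n^{-2}).$$
One further ball, centered at $0$, covers the points that are not outer. ∎

### C.6 Proof of Theorem 3.5

Let $q=(1+\rho/\sqrt2)/2$ and $\kappa=(1-q)/4$, so that $\xi=\kappa h/2$. Take $N$ from Lemma 3.4 and $Q$ as in Appendix C.4. Let $\mathcal N(r)$ be the least number of balls of radius $r$ that cover $Q$.

*Large scales: $r\ge6h/\kappa$.* Models in a ball of radius $r$ have their parents in the concentric ball of radius $(1+\kappa)r$. By Lemma 3.4, these models lie within $(q+2\kappa)r$ of $N$ segments starting at $\theta_1$. The relevant part of each segment has length at most $4r$. Taking a $\kappa r$-net on each part, and using $q+3\kappa=1-\kappa$, gives
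$$\mathcal N((1-\kappa)r)\le N\lceil2/\kappa\rceil\,\mathcal N(r).$$

*Small scales: $h/2\le r<6h/\kappa$.* Fix an optimal cover of $Q$, and assign each parent to a ball that contains it. This divides the tuples into at most $\mathcal N(r)^s$ classes. Apply Lemma 3.4 to each class, and project the resulting centers onto $\Theta$. The models from one class lie within $(q+\kappa)r$ of $N$ segments of length at most $R$. Hence
$$\mathcal N((1-\kappa)r)\le N\lceil R/(\kappa h)\rceil\,\mathcal N(r)^s.$$

Start from $\mathcal N(R)=1$. The radius falls below $h/2$ after $O_\rho(\log(R/\delta))$ steps of the first kind and $O_\rho(1)$ steps of the second. Therefore $|Q|\le(R/\delta)^{O_\rho(1)}$. Lemma 3.1 and Appendix C.1 complete the proof. ∎

## Appendix D. Lower bound: proof of Theorem 3.6

We construct a family of retraining maps $G$ that are $\rho$-Lipschitz from $\ell_2$ to $\ell_1$, and then realize them with scalar data. Apart from $G,\Theta,\rho,\sigma,\delta$, parameter names are local to this appendix. Write $\mathrm{clip}(t;a,b)$ for the projection of $t$ onto $[a,b]$, and set
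$$k=\lfloor(\rho/125)^2\rfloor,\qquad J=\Big\lfloor\log_{16}\frac1{\rho^2\delta}\Big\rfloor,\qquad N=\lfloor\sigma^24^J/k\rfloor.$$
The hypotheses give $J=\Omega(\log(1/\delta))$ and $N\ge\sigma^2/(\rho^3\sqrt\delta)\ge(\sigma/\delta)^{1/4}$.

### D.1 A hidden path

For each *scale* $j\in\{J+1,\dots,2J\}$, create $k$ *slots*. A *word* assigns a letter of $[N]$ to each slot, so there are $H=N^{kJ}$ words. We use two *registers*, each with one coordinate per slot and letter. This gives $n=2kJN$ coordinates, and $n+1\le\sigma^216^J\le\sigma^2/\delta$.

A coordinate $c$ of scale $j$ has height $l_c=4^{-j}/\sqrt k$. Let $l=16^{-J}/\sqrt k$ be the smallest height, and put $\eta=l/100$. Then $\delta\le\eta/100$. A register *holds* a word if the word's coordinates are at their heights and all its other coordinates are zero.

Let $T=\lfloor H^{1/3}\rfloor$. Fix a word $w_1$, and draw $w_2,\dots,w_T$ uniformly without replacement from the other words. To *write* a word, raise its coordinates one at a time in a fixed order of slots. To *erase* it, lower them in the same order.

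The path $\Gamma$ starts at $0$ and writes $w_1$ in the first register. Then, for $t=1,\dots,T-1$, it writes $w_{t+1}$ in the empty register and erases $w_t$. Let $p:[0,L]\to\Gamma$ be its arclength parameterization, extended by constants outside $[0,L]$. The map $p$ is $1$-Lipschitz into $\ell_1$.

The path follows edges of the box $\prod_c[0,l_c]$. It is simple, because the words are distinct, and because a partly written word occupies the first slot while a partly erased word does not. Disjoint edges of the box are at distance at least $l$, and consecutive edges of the path are orthogonal. Hence, for $s,s'\in[0,L]$,
$$\|p(s)-p(s')\|<l\quad\Longrightarrow\quad|s-s'|\le\sqrt2\,\|p(s)-p(s')\|.\tag{8}$$

Let $r(v)=\mathrm{dist}(v,\Gamma)$. When $r(v)<3\eta$, define
$$\hat s(v)=\min\big\{s+2\|v-p(s)\|:\ s\in[0,L],\ \|v-p(s)\|\le l/2\big\}.$$
Let $p(s_0)$ be a point of $\Gamma$ nearest to $v$. The minimum is at most $s_0+2r(v)$. By (8), each admissible $s$ has value at least $s_0+(2-\sqrt2)\|v-p(s)\|-\sqrt2\,r(v)$. It follows that
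$$|\hat s(v)-s_0|\le2r(v),\tag{9}$$
and that every minimizer satisfies $\|v-p(s)\|\le6r(v)<18\eta$. Minimizers thus remain admissible under small changes of $v$, so $\hat s$ is locally $2$-Lipschitz. Also $\hat s\ge0$, and $\hat s(v)\le2\|v\|$ when $\|v\|\le\eta$.

### D.2 A rounding map

Let $\mathcal M$ be the set of points of the box that have at most one coordinate outside $\{0,l_c\}$ and at most $2k$ nonzero coordinates in each scale. It is a finite union of segments. It contains $\Gamma$ and does not depend on the hidden words.

**Lemma D.1.** *There is a map $P:\mathbb R^n\to\prod_c[0,l_c]$, independent of the hidden words, such that:*

1. *$P$ is the identity on $\mathcal M$;*
2. *$P(v)$ has at most $3k$ nonzero coordinates in each scale;*
3. *$\|P(v)-P(v')\|_1\le36\sqrt k\,\|v-v'\|$ for all $v,v'$.*

*Proof.* Let $\tau=\mathrm{dist}(v,\mathcal M)/\sqrt k$ and $b_c=\mathrm{clip}(2l_c-8\tau;0,l_c)$. Define
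$$P_c(v)=\mathrm{clip}\big(v_c+\mathrm{clip}(v_c-l_c/2;-\tau,\tau);\ 0,\ b_c\big).$$
This map is continuous and equals the identity on $\mathcal M$. Its increments satisfy $|\Delta P_c|\le2|\Delta v_c|+8|\Delta\tau|$.

Suppose $\tau>0$, and let $v^*$ be a nearest point of $\mathcal M$. Call $c$ *deviating* if $|v_c-v_c^*|\ge\tau$. At most $k$ coordinates deviate. We have $P_c(v)=0$ if $\tau\ge l_c/4$ or $v_c\le\tau$. So every nonzero coordinate of $P(v)$ is deviating or lies in the support of $v^*$. This proves property 2.

The function $P_c$ is constant near $v$ in each of three cases: $\tau>l_c/4$; or $v_c<\tau$; or $\tau<l_c/8$ and $v_c>l_c-\tau$. Every other coordinate is of one of two kinds.

- It satisfies $\tau\le v_c\le l_c-\tau$. Then it is deviating, or it is the single fractional coordinate of $v^*$.
- It satisfies $v_c\ge\tau$ and $4\tau\le l_c\le8\tau$. Then it is deviating or lies in the support of $v^*$. All coordinates of this kind belong to one scale.

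Thus at most $k+1+2k\le4k$ coordinates vary near $v$. Locally,
$$\|\Delta P\|_1\le2\sqrt{4k}\,\|\Delta v\|+4k\cdot8\|\Delta v\|/\sqrt k=36\sqrt k\,\|\Delta v\|.$$
Since $n\ge3$, a generic segment misses $\mathcal M$. Property 3 holds along such segments, and hence everywhere by continuity. ∎

### D.3 The retraining map

Let $\Theta=B(0,1)\times[-2,1]\subset\mathbb R^{n+1}$, with points $\theta=(v,u)$. Its diameter is $\sqrt{13}<4$. Define
$$\chi(v)=\mathrm{clip}(2-r(v)/\eta;0,1),\qquad F(v,u)=(1-\chi(v))P(v)+\chi(v)\,p(\hat s(v)+\eta u),$$
$$f(v,u)=u+\tfrac34-3\min(1,r(v)/\eta)+3(1-\|v\|/\eta)_+,$$
where $F=P$ wherever $\chi=0$. Let $G=(G_v,G_u)$, with
$$G_v=\min(1,u+2)\,F(v,u),\qquad G_u=\mathrm{clip}(u+\eta f(v,u);-2,1).$$
By property 2 and $\Gamma\subset\mathcal M$, we have $\|F\|^2\le16^{-J}/5$ and $\|F\|_1\le\sqrt k$. In particular, $G$ maps $\Theta$ into itself.

We next bound Lipschitz constants from $\ell_2$ to $\ell_1$. The map $p(\hat s(v)+\eta u)$ is locally $3$-Lipschitz. Where $r(v)\le2\eta$, comparing with $p(s_0)=P(p(s_0))$ gives
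$$\|p(\hat s(v)+\eta u)-P(v)\|_1\le6\eta+72\sqrt k\,\eta\le78\sqrt k\,\eta.$$
Since $\chi$ is $1/\eta$-Lipschitz, $F$ is $114\sqrt k$-Lipschitz, and $G_v$ is $115\sqrt k$-Lipschitz. The function $G_u$ is $8$-Lipschitz. Therefore
$$\|G(\theta)-G(\theta')\|_1\le123\sqrt k\,\|\theta-\theta'\|\le\rho\|\theta-\theta'\|.\tag{10}$$

**Lemma D.2.** *If $\|G(v,u)-(v,u)\|\le\delta$, then $\|v-p(L)\|\le\delta$.*

*Proof.* Since $\delta\le\eta/100$, the definition of $G_u$ gives two facts.

(i) If $f>0.01$, then $u\ge1-\delta$. If $f<-0.01$, then $u\le-2+\delta$.

(ii) If $\|v\|\le2\delta$, then $f>1$, and so $u\ge1-\delta$.

If $u\le-2+\delta$, then $\|G_v\|\le\delta$ and $\|v\|\le2\delta$, contradicting (ii). So $f\ge-0.01$. If $r(v)\ge\eta$, then $\|v\|\ge\eta$ and $f\le-5/4$. Hence $r(v)<\eta$ and $\chi(v)=1$.

Suppose $u<-1$. Then $f\ge-0.01$ forces $\|v\|\le0.92\eta$. Moreover,
$$\|G_v\|\le(\hat s(v)-\eta)_+\le(2\|v\|-\eta)_+.$$
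Thus $\delta\ge\|v\|-\|G_v\|\ge\min(\|v\|,\eta-\|v\|)$. This gives $\|v\|\le\delta$, again contradicting (ii).

So $u\ge-1$, and $G_v=p(s')$ with $s'=\mathrm{clip}(\hat s(v)+\eta u;0,L)$. Then $r(v)\le\delta$ and $f\ge u+0.72$. By (i), $|u|\ge1/2$. On the other hand, (8) and (9) give
$$|s'-\hat s(v)|\le5\delta<\eta|u|.$$
Hence $\hat s(v)+\eta u$ lies outside $[0,L]$. If it is negative, then $u<0$ and $\|v\|\le\delta$, contradicting (ii). Therefore $s'=L$. ∎

### D.4 Realization by scalar data

Number the coordinates of $\theta$ by $c=0,\dots,n$, with $c=0$ corresponding to $u$. Let $\pi_0=1/2$, let $\pi_c=1/(2n)$ for $c\ge1$, and let $A=4n$. Define $g:\mathbb R\to\mathbb R^{n+1}$ by
$$g(4Ac+t)=\mathrm{sign}(t)\min(|t|,2A-|t|)\,e_c\qquad(|t|\le2A),$$
and $g=0$ elsewhere. This map is $1$-Lipschitz. The loss $\ell(z;\theta)=\frac12\|\theta-g(z)\|^2$ therefore has $\beta=\gamma=1$, and it does not depend on the hidden words.

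Let $\mathcal D(\theta)$ put mass $\pi_c$ at the point $4Ac+G_c(\theta)/\pi_c$, for each $c$. Matching atoms with the same index and applying (10) shows that $\mathcal D(\cdot)$ is $\rho$-sensitive. Since $|G_c|/\pi_c\le A$, we have $\mathbb E_{\mathcal D(\theta)}\,g=G(\theta)\in\Theta$. So $G$ is the retraining map of this instance.

Finally,
$$\mathbb E_{\mathcal D(\theta)}\|g\|^2=\sum_c\frac{G_c(\theta)^2}{\pi_c}\le8+\frac{2n\,16^{-J}}5\le8+\frac{\sigma^2}5.$$
Since $\|\theta'\|^2\le5$ on $\Theta$, the gradient second moment is at most $26+2\sigma^2/5\le\sigma^2$. This verifies (A3).

### D.5 Counting deployments

Say that $v$ *names* a word if one of its registers is within $l/2$ of holding that word. Distinct words have encodings at distance at least $\sqrt2\,l$, so $v$ names at most two words. Consider an oracle that answers the query $w_t$ with $t$ and the neighbors of $w_t$ in the sequence, and answers "no" to every other word.

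The distribution $\mathcal D(v,u)$ depends only on the part of the parameterized path within $l/2$ of $v$. The initial writing of $w_1$ is known. On each later edge, one register holds some $w_t$. That edge and its arclength position are determined by $w_t$ and the oracle's answer to it. Hence two oracle queries simulate a deployment.

By Lemma D.2, every $\delta$-stable model names $w_T$. A successful run with $D$ deployments thus yields a run that queries $w_T$ within $2D+2$ oracle queries.

Call a query *lucky* if it equals some $w_t$, with $t>1$, that has not appeared in an earlier answer. Until the first lucky query, the revealed words form an initial segment of the sequence, which grows by at most one word per query. So querying $w_T$ without a lucky query takes at least $T$ queries.

Given a history with no lucky query, each unrevealed word is uniform among the words that have been neither revealed nor queried. The probability of a lucky query among the first $T$ is therefore at most $T^2/(H-2T)<1/2$.

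Consequently, if $2D+2<T$, the algorithm succeeds with probability less than $1/2$ on some member of the family. Since
$$\log T=\Omega(kJ\log N)=\Omega\big(\rho^2\log(1/\delta)\log(\sigma/\delta)\big),$$
the theorem follows. ∎
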